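\documentclass{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title[Continuity and Sharp H\"older Estimates for Coupled Inclusions]{Continuity and Sharp H\"older Estimates of Optimal Values for Coupled Evolution Inclusions with State-Dependent Maximal Monotone Operators}
\author{Claude}
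\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimization over the trajectories of a semilinear evolution inclusion coupled with an inclusion driven by a state-dependent maximal monotone operator. Du, Mordukhovich, and Zeng proved that the optimal value is continuous in the parameters under a hypomonotonicity condition linking different parameter values. We show that this condition prevents the monotone part of the dynamics from depending on the parameter, and we improve their theorem in three ways. First, we replace the condition by a uniqueness property at the nominal parameter, which is also necessary if continuity is to hold for all admissible data. Second, under a Lyapunov condition and an error bound, we prove that solution sets and optimal values are H\"older continuous of order $1/3$ with respect to the pseudo-distance between the operators. No compactness is needed when the two conditions hold uniformly in the parameter. Third, we show that $1/3$ is optimal, even for subdifferentials in the plane with arbitrarily weak state dependence, whereas the classical exponent $1/2$ persists for state-dependent sweeping processes with a quadratic Lyapunov function. Applications to joint design, min--max, and Hurwicz control follow.
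\end{abstract}

\maketitle

\section{Introduction}\label{s1}

This paper determines when, and at what rate, optimal values of a coupled nonsmooth system respond continuously to a change of its monotone operator. Let $E$ and $H$ be real separable Hilbert spaces, $Z:=E\times H$, $I:=[0,b]$, and let $(P,d)$ be a metric space of parameters.

\begin{problem}\label{p1}
Given $p\in P$, find $z=(x,u)\in C(I,E)\times W^{1,1}(I,H)$ for which there is an \emph{input} $h=(f,g)\in L^1(I,Z)$ with
\begin{equation}\label{sys}
\left\{\begin{aligned}
&x(t)=(X_pf)(t):=x_p^\circ(t)+\int_0^tT_p(t-s)f(s)\,ds&&\text{for all }t\in I,\\
&\dot u(t)\in-B(t,u(t),p)u(t)+g(t),\quad h(t)\in\Phi(t,z(t),p)&&\text{for a.e. }t\in I,\\
&u(0)=u_0(p).
\end{aligned}\right.
\end{equation}
Here $T_p$ is a $C_0$-semigroup on $E$, each $B(t,y,p)$ is maximal monotone on $H$, and $x_p^\circ\in C(I,E)$.
\end{problem}

If $x_p^\circ=T_p(\cdot)x_0(p)$, the first line is the mild form of $\dot x=A_px+f$, where $A_p$ generates $T_p$. Let $\cS(p)\subset C(I,Z)$ be the solution set, and let $\cJ:C(I,Z)\times P\to\mathbb R$ be a cost, for instance of Bolza type.

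\begin{problem}\label{p2}
Find the value $m(p):=\inf\{\cJ(z,p)\mid z\in\cS(p)\}$ and the set $\mathcal M(p)$ of minimizers.
\end{problem}

The dynamics involve $B$ only through its \emph{diagonal}
$$
\cA_p(t)u:=B(t,u,p)u,
$$
which need not be monotone. The main sensitivity theorem of Du, Mordukhovich, and Zeng \cite[Theorem 4.1]{DMZ} states that $m$ is continuous, and \cite[Theorem 4.2]{DMZ} deduces that $\mathcal M$ is upper semicontinuous. They assume compact semigroups, ball-compact domains, and $\Phi=F\times G$ with convex values. They also assume, in their hypothesis $H(\widetilde B)$(iv), that on bounded parameter sets and for each $r>0$ there is an integrable $\varrho:I\to\mathbb R_+$ with
\begin{equation}\label{cross}
\langle v_1-v_2,u_1-u_2\rangle\ge-\varrho(t)\|u_1-u_2\|^2
\quad\text{for all }t,\ p_1,\ p_2,\ \|u_j\|\le r,\ v_j\in\cA_{p_j}(t)u_j .
\end{equation}
Quantitative estimates are the first open question in \cite[Section 7]{DMZ}.

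\subsection{Motivating Problem Classes}

\subsubsection{Sweeping Processes with Feedback}
If $B(t,y,p)$ is the normal cone to a closed convex set $\mathsf C(t,y,p)$, the parameter describes an uncertain constraint. Proposition~\ref{rigid} shows that \eqref{cross} then forces $\cA_p(t)=N_{K(t)}$, with a convex set $K(t)$ that depends on neither the state nor the parameter. Uncertain constraints and oblique reactions therefore require another hypothesis.

\subsubsection{Differential Variational Inequalities}
Here $B(t,y,p)$ is a convex subdifferential. Without state dependence, a perturbation of size $\varepsilon$ in the pseudo-distance moves solutions by $O(\varepsilon^{1/2})$. We shall see that state dependence can destroy this estimate even when every diagonal is monotone.

\subsection{Related Work and Gaps}
The square-root estimate goes back to Moreau \cite{Mor} for moving convex sets, and to Vladimirov \cite{Vla} and Kunze and Monteiro Marques \cite{KM97} for time-dependent operators. For state-dependent problems, existence was studied in \cite{KM98,Le}, and with nonconvex perturbations by Tolstonogov \cite{Tol}. Le \cite{Le} derived uniqueness from hypomonotonicity of the diagonal.

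\smallskip\noindent\textit{Continuity of values.}
Sensitivity theorems for state-independent operators and constraints appear in \cite{AZ,PRR}, and Zeng, Chen, and Phat \cite{ZCP} treat a semilinear equation coupled with an algebraic normal cone relation. For Problem~\ref{p2}, the closest result is that of \cite{DMZ}.

\smallskip\noindent\textit{Rates.}
Brokate, Krej\v c\'\i, and Schnabel \cite{BKS} and Krej\v c\'\i, Monteiro, and Recupero \cite{KMR} proved Lipschitz estimates for state-dependent sweeping processes. Their constraints are smooth and their inputs are compared in $W^{1,1}$. The recent Filippov theorem of Jourani, Narv\'aez, and Vilches \cite{JNV} allows one-sided Lipschitz forcing, but its moving set is state-independent and is not perturbed. We know of no earlier sharp rate for pseudo-distance perturbations of state-dependent maximal monotone operators.

\subsection{Contributions}
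\begin{itemize}
\item Theorem~\ref{cont} replaces \eqref{cross} by a uniqueness property $H(U)$ at one parameter. It contains \cite[Theorems 4.1 and 4.2]{DMZ}, and its continuity statements allow noncompact semigroups and nonconvex $\Phi$. Theorem~\ref{nec} shows that $H(U)$ is necessary for continuity to hold for all admissible data.
\item Theorem~\ref{rate} gives H\"older estimates of order $1/3$ for $\cS$ and $m$, and of order $1/2$ for sweeping processes with a quadratic Lyapunov function. Remark~\ref{linear} gives a linear estimate under the hypotheses of \cite{DMZ}.
\item Theorem~\ref{sharp} shows that $1/3$ is optimal. The exponent $1/2$ is optimal as well, and without our error bound there is in general no rate.
\item Theorems~\ref{ctrl} and~\ref{ctrlrate} extend the four existence theorems for controls in \cite{DMZ} and estimate the effect of changing the uncertainty set.
\end{itemize}

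\subsection{Notation}
We write $\mathbb B$ for a closed unit ball, $\cH$ for the Hausdorff distance, and $\|\cdot\|_\infty$, $\|\cdot\|_1$ for the uniform and $L^1$ norms on $I$. The letter $C$ denotes a constant that depends only on $b$ and on the bounds in the hypotheses in force. It may change from line to line.

\subsection{Outline of the paper}
Section~\ref{s2} recalls the tools, and Section~\ref{s3} states the hypotheses and constructs solutions. Section~\ref{s4} contains the sensitivity theorems, which Section~\ref{s5} applies to control. Section~\ref{s6} treats sharpness and examples, and Section~\ref{s7} lists open questions.

\section{Preliminaries}\label{s2}

For a maximal monotone operator $B$, let $B^0u$ be the element of least norm in $Bu$. Vladimirov's pseudo-distance is
$$
\dis(B_1,B_2):=\sup\Big\{\frac{\langle v_1-v_2,u_2-u_1\rangle}{1+\|v_1\|+\|v_2\|}\ \Big|\ v_j\in B_ju_j\Big\}.
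$$
It satisfies $\cH(D(B_1),D(B_2))\le\dis(B_1,B_2)$, with equality for normal cones; see \cite{Vla,KM97}. We shall twice use the elementary implication
\begin{equation}\label{quad}
X^2\le(a+c)X+ac,\quad a,c\ge0\quad\Longrightarrow\quad X\le a+2c .
\end{equation}

\begin{lemma}\label{km}
Let $B(t)$, $t\in I$, be maximal monotone with $\|B^0(t)u\|\le M_0(1+\|u\|)$ on $D(B(t))$. Suppose that $\dis(B(t),B(s))\le r(t)-r(s)$ for $s\le t$, where $r\in W^{1,1}(I)$. For $g\in L^1(I,H)$ and $u_0\in D(B(0))$, the problem $\dot u\in-B(t)u+g$, $u(0)=u_0$, has a unique solution in $W^{1,1}(I,H)$, and $u(t)\in D(B(t))$ for all $t$. If $\|B^0(t)u(t)\|\le c(t)$ with $c$ continuous, then
\begin{equation}\label{vel}
\|\dot u\|\le\dot r+2(1+c+\|g\|)\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
For $g=0$, the first assertion is the existence and uniqueness theorem of \cite{KM97} in the absolutely continuous case. For general $g$, apply it to $B(t)(\cdot+\int_0^tg)$, with $r$ replaced by $r+\int_0^\cdot\|g\|$.

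Let $u$ and $r$ be differentiable at $t>0$, with $v:=g(t)-\dot u(t)\in B(t)u(t)$. For $s<t$,
$$
\langle v-B^0(s)u(s),u(s)-u(t)\rangle\le(r(t)-r(s))(1+\|v\|+c(s)).
$$
Divide by $t-s$ and let $s\uparrow t$. With $c_1:=1+c(t)+\|g(t)\|$ we get $\|\dot u\|^2\le(\dot r+c_1)\|\dot u\|+\dot rc_1$, and \eqref{quad} applies.
\end{proof}

We next recall a result of Bressan and Colombo \cite[Proposition 4 and Theorem 3]{BC}. Let $\cK$ be a compact metric space, and let $\mathcal F:\cK\rightrightarrows L^1(I,Z)$ be lower semicontinuous with closed decomposable values. Let $h:\cK\to L^1(I,Z)$ and $\psi:\cK\to L^1(I)$ be continuous. If all the sets
$$
\{h'\in\mathcal F(y)\mid\|h'(t)-h(y)(t)\|<\psi(y)(t)\text{ a.e.}\},\qquad y\in\cK,
$$
are nonempty, then their closures admit a continuous selection. The following lemma adapts the continuous version of Filippov's iteration \cite{Fil,CFRS}.

\begin{lemma}\label{fil}
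Let $\beta,k\in L^1(I)$ with $k\ge1$. Let $\Psi:I\times Z\rightrightarrows Z$ have nonempty closed values in $\beta(t)\mathbb B$, and be measurable in $t$ and $k(t)$-Lipschitz in $z$. Put $\mathcal D:=\{h\in L^1(I,Z)\mid\|h\|\le\beta\text{ a.e.}\}$. Let $\cK$ be a compact metric space and $\Gamma:\cK\times\mathcal D\to C(I,Z)$ a continuous map such that, for some $L\ge1$,
$$
\|\Gamma(y,h)(t)-\Gamma(y,h')(t)\|\le L\int_0^t\|h-h'\|.
$$
Given $\hat h\in\mathcal D$ and $\alpha>0$, set $a_y(t):=\alpha+\dist\big(\hat h(t),\Psi(t,\Gamma(y,\hat h)(t))\big)$. Then there is a continuous map $y\mapsto h_y\in\mathcal D$ such that, a.e.,
$$
h_y(t)\in\Psi(t,\Gamma(y,h_y)(t)),\qquad
\|h_y(t)-\hat h(t)\|\le a_y(t)+2Le^{2L\|k\|_1}k(t)\int_0^ta_y .
$$
\end{lemma}

\begin{proof}
Put $h^0_y:=\hat h$, $\psi^0_y:=a_y$, and $\psi_y^{j+1}(t):=2Lk(t)\int_0^t\psi_y^j$. The functions $\psi^j_y$ are positive a.e. and depend continuously on $y$ in $L^1$. We construct continuous maps $y\mapsto h^j_y$ with
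$$
h_y^{j+1}(t)\in\Psi(t,\Gamma(y,h_y^j)(t)),\qquad\|h_y^{j+1}-h_y^j\|\le\psi_y^j\quad\text{a.e.}
$$
Suppose that $h^0,\dots,h^j$ are given. The set of integrable selections of $\Psi(\cdot,\Gamma(y,h_y^j))$ is closed, decomposable, and Hausdorff continuous in $y$. Moreover,
$$
\dist\big(h_y^j(t),\Psi(t,\Gamma(y,h_y^j)(t))\big)<\psi_y^j(t)\quad\text{a.e.}
$$
For $j=0$ this is clear, and for $j\ge1$ the left side is at most $Lk(t)\int_0^t\psi_y^{j-1}=\psi_y^j(t)/2$. Measurable selection and the Bressan--Colombo result give $h^{j+1}$.

By induction, $\int_0^t\psi_y^j\le\frac1{j!}(2L\int_0^tk)^j\int_0^ta_y$. Hence $h_y^j$ converges in $L^1$, uniformly in $y$. The limit satisfies the inclusion because $\Psi$ is Lipschitz with closed values. Summing the $\psi^j_y$ gives the estimate.
\end{proof}

\section{Assumptions and Preliminary Results}\label{s3}

\subsection{Hypotheses on the Dynamics and the Cost}
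The following four hypotheses are assumed throughout.

\begin{itemize}
\item[$H(A)$] $\|T_p(t)\|\le M$ on $I\times P$, and $\int_0^b\|T_p(t)-T_q(t)\|\,dt\to0$ as $p\to q$.

\item[$H(B)$] There are $\theta\in W^{1,1}(I)$, $\lambda\in[0,1)$, and $\lambda',M_B>0$ such that
\begin{gather*}
\dis(B(t,y,p),B(s,y',q))\le|\theta(t)-\theta(s)|+\lambda\|y-y'\|+\lambda'(1+\|y\|+\|y'\|)d(p,q),\\
\|B^0(t,y,p)u\|\le M_B(1+\|y\|+\|u\|)\quad\text{for }u\in D(B(t,y,p)).
\end{gather*}

\item[$H(\Phi)$] $\Phi$ is measurable in $t$ and has nonempty closed values in $\beta_0(t)(1+\|z\|)\mathbb B$, where $\beta_0\in L^1(I)$. For every $r>0$ there is $k_r\in L^1(I)$ such that all the maps $\Phi(t,\cdot,p)$ are $k_r(t)$-Lipschitz on $r\mathbb B$, and
$$
\Delta_r(p,q):=\sup_{z\in C(I,r\mathbb B)}\int_0^b\cH\big(\Phi(t,z(t),p),\Phi(t,z(t),q)\big)\,dt\to0\quad\text{as }p\to q.
$$

\item[$H(0)$] The maps $p\mapsto x_p^\circ\in C(I,E)$ and $p\mapsto u_0(p)$ are bounded and continuous, and $u_0(p)\in D(\cA_p(0))$.
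\end{itemize}

The remaining hypotheses are used only where stated. All but the first refer to a single parameter $\bar p$, and we write $\cA:=\cA_{\bar p}$.

\begin{itemize}
\item[$H(C)$] For every $r>0$, the union of the sets $r\mathbb B\cap D(B(t,y,p))$ over $t\in I$, $\|y\|\le r$, $p\in P$ is relatively compact.

\item[$H(\cJ)$] $\cJ$ is continuous. Either $T_{\bar p}(t)$ is compact for $t>0$, or $\cJ$ is uniformly continuous on $C(I,r\mathbb B)\times P$ for every $r$.

\item[$H(U)$] Let $k\in L^1(I,\mathbb R_+)$, $g_1,g_2\in L^1(I,H)$, and let $u_j\in W^{1,1}(I,H)$ solve $\dot u_j\in-\cA(t)u_j+g_j$, $u_j(0)=u_0(\bar p)$. Then $u_1=u_2$ whenever
\begin{equation}\label{fb}
\|g_1(t)-g_2(t)\|\le k(t)\Big(\|u_1(t)-u_2(t)\|+\int_0^tk\|u_1-u_2\|\Big)\quad\text{a.e.}
\end{equation}

\item[$H(V)$] There is $V:I\times H\times H\to\mathbb R$, Fr\'echet differentiable in the last variable with gradient $\nabla V$, with the following property. For every $r>0$ there are $c\ge1$ and an integrable $\varrho:I\to[1,\infty)$ such that, for $s\le t$ and $u,u',e,e'\in r\mathbb B$:
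\begin{enumerate}[{\rm(i)}]
\item $c^{-1}\|e\|^2\le V(t,u,e)\le c\|e\|^2$ and $|V(t,u,e)-V(s,u',e)|\le(\int_s^t\varrho+c\|u-u'\|)\|e\|^2$;
\item $\|\nabla V(t,u,e)-\nabla V(t,u',e')\|\le c(\|u-u'\|+\|e-e'\|)$;
\item for $v\in\cA(t)u$ and $v'\in\cA(t)u'$,
$$
\langle\nabla V(t,u,u-u'),v-v'\rangle\ge-(\varrho(t)+c\|v\|+c\|v'\|)\|u-u'\|^2 .
$$
\end{enumerate}

\item[$H(D)$] For every $r>0$ there is $\kappa$ such that, whenever $t\in I$, $y,u\in r\mathbb B$, and $v\in B(t,y,\bar p)u$, there are $u'$ and $v'\in\cA(t)u'$ with
$$
\|u'-u\|+\frac{\|v'-v\|}{1+\|v\|}\le\kappa\|u-y\|.
$$
\end{itemize}

Hypothesis $H(U)$ expresses uniqueness under Lipschitz feedback. Hypothesis $H(D)$ is an error bound for the graph of the diagonal, and it is trivial without state dependence. In $H(V)$ we have $\nabla V(t,u,0)=0$, so $\|\nabla V(t,u,e)\|\le c\|e\|$. We call $V$ \emph{quadratic} if $V=\frac12\langle Q(t,u)e,e\rangle$ with $Q(t,u)$ self-adjoint. The use of such functions is borrowed from the theory of oblique reflection \cite{LS,DI,GRR}.

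\begin{remark}\label{source}
Take $\Phi=F\times G$ and let $P$ be a bounded part of the parameter space of \cite{DMZ}. The hypotheses of \cite[Theorem 4.1]{DMZ} imply the four standing hypotheses, $H(C)$, and $H(\cJ)$; dominated convergence gives $H(A)$ and the continuity of the Bolza cost. Condition \eqref{cross} with $p_1=p_2$ implies $H(V)$ with $V=\frac12\|e\|^2$, and $H(V)$ implies $H(U)$ by Lemma~\ref{gron} below.
\end{remark}

\subsection{A Priori Bounds and Construction of Solutions}
If $z$ solves \eqref{sys}, then \eqref{vel} applied to $B(t,u(t),p)$ gives
\begin{equation}\label{apr}
(1-\lambda)\|\dot u\|\le|\dot\theta|+2\big(1+M_B(1+2\|u\|)+\|g\|\big).
\end{equation}
The growth of $\Phi$, the formula for $x$, and Gr\"onwall's lemma yield $\|z\|_\infty\le R_0$, with $R_0$ independent of $p$. The same bound holds when $\Phi$ is replaced by $\Phi(t,\proj_{R_0\mathbb B}z,p)$, so this replacement does not change $\cS(p)$. We make it from now on. Then $\Phi$ has values in $\beta(t)\mathbb B$, where $\beta:=(1+R_0)\beta_0$, and is globally $k(t)$-Lipschitz with an integrable $k\ge1$.

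Define a strictly increasing function $\rho$ by
$$
(1-\lambda)\dot\rho=|\dot\theta|+2\big(1+M_B(1+2\rho)+\beta\big),\qquad\rho(0)=\sup_p\|u_0(p)\|,
$$
and put $R:=\max\{R_0,\rho(b)\}$ and
$$
\cK_p:=\{y\in W^{1,1}(I,H)\mid y(0)=u_0(p),\ \|\dot y\|\le\dot\rho\text{ a.e.}\}.
$$
This set is closed and convex in $C(I,H)$. We measure the change of the operator and of the other data by
\begin{align*}
\varepsilon(p,q)&:=\sup\{\dis(B(t,y,p),B(t,y,q))\mid t\in I,\ \|y\|\le R\}\le Cd(p,q),\\
\sigma(p,q)&:=\|x_p^\circ-x_q^\circ\|_\infty+\|u_0(p)-u_0(q)\|+\Delta_{R_0}(p,q)+\sup_{t\in I}\int_0^t\|(T_p-T_q)(t-s)\|\beta(s)\,ds .
\end{align*}
For every $j$, the last term is at most $j\int_0^b\|T_p-T_q\|+2M\int_{\{\beta>j\}}\beta$. Hence $\sigma(p,q)\to0$ as $p\to q$. If $\|\hat f\|\le\beta$, then
\begin{equation}\label{xest}
\|X_pf-X_q\hat f\|_\infty\le\sigma(p,q)+M\|f-\hat f\|_1 .
\end{equation}
For $y\in\cK_p$ and $\|g\|\le\beta$, let $U_p(y,g)$ be the solution of $\dot u\in-B(t,y(t),p)u+g$, $u(0)=u_0(p)$, given by Lemma~\ref{km}.

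\begin{lemma}\label{frozen}
\begin{enumerate}[{\rm(a)}]
\item $U_p(y,g)\in\cK_p$, and $u\in\cK_p$ for every $(x,u)\in\cS(p)$.
\item $U_p$ is continuous for the uniform norm on $\cK_p$ and the $L^1$ norm of $g$.
\item If $p_n\to p$, $g_n\rightharpoonup g$ in $L^1$, and $y_n\to y$ and $U_{p_n}(y_n,g_n)\to u$ uniformly, then $u=U_p(y,g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u=U_p(y,g)$, estimate \eqref{vel} gives $\|\dot u\|\le\dot\rho+2M_B(\|u\|-\rho)$. Gr\"onwall's lemma yields $\|u\|\le\rho$, and then $\|\dot u\|\le\dot\rho$. For a solution of \eqref{sys}, inequality \eqref{apr} gives the same bound with $4M_B/(1-\lambda)$ in place of $2M_B$. This proves (a).

Let $u=U_p(y,g)$ and $u'=U_q(y',g')$. Both $g-\dot u$ and $g'-\dot u'$ are bounded by $\beta+\dot\rho$. The definition of $\dis$ therefore gives
$$
\|u(t)-u'(t)\|^2\le\|u_0(p)-u_0(q)\|^2+C\big(\|y-y'\|_\infty+d(p,q)\big)+2\int_0^t\langle g-g',u-u'\rangle .
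$$
This proves (b). For (c), apply it to $U_{p_n}(y_n,g_n)$ and $U_p(y,g)$, and let $n\to\infty$.
\end{proof}

\begin{proposition}\label{track}
Assume $H(C)$. Then $\cS(p)\ne\emptyset$ for all $p$. Given $p,q\in P$, $\alpha>0$, and $\hat z=(\hat x,\hat u)\in\cS(q)$ with input $\hat h$, there are $(x,u)\in\cS(p)$ with input $h$ and $\chi\in L^1(I)$ such that $\|\chi\|_1\le C(\alpha+\sigma(p,q))$ and
\begin{equation}\label{tr}
\|h(t)-\hat h(t)\|\le\chi(t)+Ck(t)\Big(\|u(t)-\hat u(t)\|+\int_0^tk\|u-\hat u\|\Big)\quad\text{a.e.}
\end{equation}
\end{proposition}

\begin{proof}
By $H(C)$ and the Arzel\`a--Ascoli theorem, the range of $U_p$ is relatively compact. Its closed convex hull $\cK\subset\cK_p$ is thus compact. Apply Lemma~\ref{fil} with $\Psi=\Phi(\cdot,\cdot,p)$ and $\Gamma(y,(f,g))=(X_pf,y)$, and write $h_y=(f_y,g_y)$. The continuous map $y\mapsto U_p(y,g_y)$ has a fixed point $u\in\cK$ by Schauder's theorem. Then $(X_pf_u,u)\in\cS(p)$, with input $h_u$.

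The choice $\hat h=0$ proves existence. If $\hat h$ is the input of $\hat z$, then \eqref{xest} gives
$$
a_u(t)\le\alpha+\cH\big(\Phi(t,\hat z(t),p),\Phi(t,\hat z(t),q)\big)+k(t)\sigma(p,q)+k(t)\|u(t)-\hat u(t)\|,
$$
and \eqref{tr} follows from Lemma~\ref{fil}.
\end{proof}

The next result explains why \eqref{cross} must be abandoned if the parameter is to act through $B$.

\begin{proposition}\label{rigid}
Assume $H(C)$ and \eqref{cross}. Then $\cA_p(t)$ does not depend on $p$. If all the operators $B(t,y,p)$ are normal cones, then $\cA_p(t)=N_{K(t)}$ for a closed convex set $K(t)$.
\end{proposition}

\begin{proof}
Fix $t$, $q$, and a pair $(e,e^*)$ in the graph of $B(t,0,q)$. For $0<s\le1$ and $\xi\in H$, put $j(y):=(\Id+sB(t,y,q))^{-1}\xi$. By $H(B)$,
$$
\langle\xi-j(y)-se^*,e-j(y)\rangle\le\lambda\|y\|\big(1+\|e^*\|+\|\xi-j(y)\|\big).
$$
Hence \eqref{quad} gives $\|j(y)-e\|\le\lambda\|y\|+2(1+\|e^*\|+\|\xi-e\|)$. So $j$ maps a ball into itself, and the ball can be chosen independently of $s$ and of $\xi$ in a bounded set. On this ball $j$ has relatively compact range by $H(C)$, and $\|j(y)-j(y')\|^2=O(\|y-y'\|)$ by $H(B)$. Schauder's theorem gives $u'$ in the ball and $v'\in\cA_q(t)u'$ with $u'+sv'=\xi$.

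Let $v\in\cA_p(t)u$ and take $\xi=u+sv$. Then \eqref{cross} reads $\|u-u'\|^2\le s\varrho(t)\|u-u'\|^2$. For small $s$ we obtain $(u,v)=(u',v')$. Thus $\cA_p(t)\subset\cA_q(t)$, and equality follows by symmetry.

For normal cones, multiply $v_1,v_2$ in \eqref{cross} by a factor tending to infinity. This shows that $\cA_p(t)$ is monotone. It is maximal because $\Id+\cA_p(t)$ is onto. Its domain $K(t)$ equals $\cA_p(t)^{-1}(0)$ and so is closed and convex. Monotonicity gives $\cA_p(t)\subset N_{K(t)}$, and maximality gives equality.
\end{proof}

\section{Sensitivity of Solution Sets, Optimal Values, and Optimal Pairs}\label{s4}

\subsection{A Necessary and Sufficient Condition for Continuity}

\begin{theorem}\label{cont}
Assume $H(C)$, and assume $H(U)$ at $\bar p$.
\begin{enumerate}[{\rm(a)}]
\item $\cH(\cS(p),\cS(\bar p))\to0$ as $p\to\bar p$.
\item Under $H(\cJ)$, the function $m$ is finite near $\bar p$ and continuous at $\bar p$.
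\item Let $\cJ$ be continuous, $T_{\bar p}(t)$ compact for $t>0$, and $\Phi(\cdot,\cdot,\bar p)$ convex-valued. Then $\mathcal M(\bar p)\ne\emptyset$, and $\mathcal M$ is upper semicontinuous at $\bar p$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose the contrary. Then there are $p_n,q_n\to\bar p$, one of the two sequences being constant, and $\hat z_n\in\cS(q_n)$ with $\inf_n\dist(\hat z_n,\cS(p_n))>0$. Let $\hat h_n$ be an input of $\hat z_n$. Proposition~\ref{track} with $\alpha=1/n$ gives $z_n\in\cS(p_n)$ with inputs $h_n$ satisfying \eqref{tr}, where $\|\chi_n\|_1\to0$.

By $H(C)$ and Lemma~\ref{frozen}(a), we may assume that $u_n\to u$ and $\hat u_n\to\hat u$ uniformly. The inputs are dominated by $\beta$, so we may also assume that $g_n\rightharpoonup g$ and $\hat g_n\rightharpoonup\hat g$ in $L^1$. Lemma~\ref{frozen}(c) gives $u=U_{\bar p}(u,g)$ and $\hat u=U_{\bar p}(\hat u,\hat g)$.

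The right side of \eqref{tr} converges in $L^1$. Integrating over an arbitrary measurable set and using weak lower semicontinuity, we see that $u,\hat u,g,\hat g$ satisfy \eqref{fb} with a multiple of $k$. Thus $u=\hat u$ by $H(U)$. Now \eqref{tr} gives $\|h_n-\hat h_n\|_1\to0$, and \eqref{xest} gives $\|z_n-\hat z_n\|_\infty\to0$. This is a contradiction.

(b) Convolution with a compact semigroup maps integrably bounded sets to relatively compact subsets of $C(I,E)$; see \cite{BHV}. In the first case of $H(\cJ)$, the set $\cS(\bar p)$ is therefore relatively compact. In either case $\cJ(\cdot,\bar p)$ is bounded on $\cS(\bar p)$, and
$$
\sup\{|\cJ(z,p)-\cJ(\bar z,\bar p)|\mid\bar z\in\cS(\bar p),\ \|z-\bar z\|_\infty+d(p,\bar p)\le\delta\}\to0\quad\text{as }\delta\downarrow0 .
$$
Together with (a), this proves (b).

(c) Let $z_n\in\cS(\bar p)$ converge to $z=(x,u)$. Along a subsequence, their inputs converge weakly to some $h=(f,g)$. Then $x=X_{\bar p}f$, and $u=U_{\bar p}(u,g)$ by Lemma~\ref{frozen}(c). The functional $h'\mapsto\int_0^b\dist(h'(t),\Phi(t,z(t),\bar p))\,dt$ is convex and continuous, and it tends to zero along these inputs. It therefore vanishes at $h$. So $\cS(\bar p)$ is closed, hence compact, and $\mathcal M(\bar p)\ne\emptyset$.

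If $p_n\to\bar p$ and $z_n\in\mathcal M(p_n)$, then by (a) a subsequence of $z_n$ converges to a point of $\cS(\bar p)$. By (b) this point lies in $\mathcal M(\bar p)$. Upper semicontinuity follows.
\end{proof}

Hypothesis $H(U)$ concerns only the nominal operator and initial state. No weaker condition on these two objects suffices.

\begin{theorem}\label{nec}
Let $\bar B(t,y)$ satisfy $H(B)$ and $H(C)$, let $\bar u_0\in D(\bar B(0,\bar u_0))$, and suppose that $H(U)$ fails. Then there are data with $P=[0,1]$, $E=\mathbb R$, single-valued $\Phi$, $B(\cdot,\cdot,0)=\bar B$, and $u_0\equiv\bar u_0$, which satisfy the standing hypotheses, $H(C)$, and $H(\cJ)$, and for which $m$ is discontinuous at $0$.
\end{theorem}

\begin{proof}
Take $k$, $g_1$, $g_2$, and $u_1\ne u_2$ violating $H(U)$. Put $x_2(t):=\int_0^tk\|u_2-u_1\|$. By \eqref{fb}, there is a measurable $\nu:I\to H$ with $\|\nu\|\le k$ and $g_2-g_1=(x_2+\|u_2-u_1\|)\nu$. Define
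$$
\Pi_p(t,y):=y-\proj_{p\mathbb B}(y-u_1(t)).
$$
Then $\Pi_0(t,y)=y$, and $\Pi_p(t,y)=u_1(t)$ when $\|y-u_1(t)\|\le p$. Since $\proj$ and $\Id-\proj$ are nonexpansive,
$$
\|\Pi_p(t,y)-\Pi_q(s,y')\|\le\|y-y'\|+\|u_1(t)-u_1(s)\|+|p-q| .
$$
Let $T_p\equiv1$, $x_p^\circ=0$, $B(t,y,p):=\bar B(t,\Pi_p(t,y))$, and
$$
\Phi(t,x,u,p):=\Big\{\Big(k(t)\|\Pi_p(t,u)-u_1(t)\|,\ g_1(t)+\big(x+\|\Pi_p(t,u)-u_1(t)\|\big)\nu(t)\Big)\Big\}.
$$
Take $\cJ:=\int_0^b\|u-u_2\|$. All the stated hypotheses hold, with the same $\lambda$ and with $\theta$ replaced by $\int_0^\cdot(|\dot\theta|+\|\dot u_1\|)$. Since $(x_2,u_2)\in\cS(0)$, we have $m(0)=0$.

Let $p>0$ and $(x,u)\in\cS(p)$. On an initial interval where $\|u-u_1\|\le p$, we have $x=0$, and both $u$ and $u_1$ solve $\dot u\in-\bar B(t,u_1(t))u+g_1$. By monotonicity they coincide there, so the maximal such interval is $I$. Hence $\cS(p)=\{(0,u_1)\}$ and $m(p)=\|u_1-u_2\|_1>0$ for every $p>0$.
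\end{proof}

\subsection{H\"older Estimates}
In the next three lemmas, $H(V)$ holds at $\bar p$. The aim is the inequality
\begin{equation}\label{key}
\langle\nabla V(t,u,u-\bar u),v-\bar v\rangle\ge-C\big(\varrho(t)+\|v\|+\|\bar v\|\big)\big(\|u-\bar u\|^2+\delta^2\big)
\end{equation}
with $\delta$ as small as possible. All auxiliary points below, and their differences, lie in a ball determined by $R$ and by the constant $\kappa$ for the radius $R+3$. We take $c$ and $\varrho$ for that ball.

\begin{lemma}\label{gron}
Let $u\in\cK_p$, $\bar u\in\cK_q$, and $\|g\|,\|\bar g\|\le\beta$. Suppose that \eqref{key} holds a.e. with $v=g-\dot u$, $\bar v=\bar g-\dot{\bar u}$, and a constant $\delta\ge0$. Then
\begin{equation}\label{comp}
\|u(t)-\bar u(t)\|\le C\Big(\delta+\|u(0)-\bar u(0)\|+\int_0^t\|g-\bar g\|\Big).
\end{equation}
Moreover, $H(V)$ implies $H(U)$.
\end{lemma}

\begin{proof}
We may assume $\delta>0$. Put $e:=u-\bar u$ and $W(t):=V(t,u(t),e(t))+\delta^2$. By $H(V)$(i),(ii), the function $W$ is absolutely continuous, and
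$$
\dot W\le(\varrho+c\dot\rho)\|e\|^2+\langle\nabla V(t,u,e),g-\bar g-(v-\bar v)\rangle
\le C(\varrho+\beta+\dot\rho)W+C\sqrt W\|g-\bar g\|.
$$
Gr\"onwall's lemma for $\sqrt W$ gives \eqref{comp}. For $u_1,u_2$ as in $H(U)$, the same computation, based on $H(V)$(iii), gives $\|u_1(t)-u_2(t)\|\le C'\int_0^t\|g_1-g_2\|$, with $C'$ depending on $u_j$ and $g_j$. Then \eqref{fb} and Gr\"onwall's lemma give $u_1=u_2$.
\end{proof}

Call $(u,v)$ \emph{$\delta$-close} to $\cA(t)$ if there are $u'$ and $v'\in\cA(t)u'$ with
$$
\|u-u'\|\le\delta^2,\qquad\|v-v'\|\le\delta(1+\|v\|).
$$

\begin{lemma}\label{close}
If $u,\bar u\in R\mathbb B$, $\delta\le1$, and $(u,v)$ and $(\bar u,\bar v)$ are $C\delta$-close to $\cA(t)$, then \eqref{key} holds.
\end{lemma}

\begin{proof}
Let $(u',v')$ and $(\bar u',\bar v')$ be the nearby points of the graph. Put $e=u-\bar u$, $e'=u'-\bar u'$, and $N=\varrho(t)+\|v\|+\|\bar v\|$, so that $\|v'\|+\|\bar v'\|\le CN$. The left side of \eqref{key} equals
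$$
\langle\nabla V(t,u',e'),v'-\bar v'\rangle+\langle\nabla V(t,u,e)-\nabla V(t,u',e'),v'-\bar v'\rangle+\langle\nabla V(t,u,e),v-v'-\bar v+\bar v'\rangle .
$$
By $H(V)$ this is at least $-CN(\|e'\|^2+\delta^2+\delta\|e\|)$, and $\|e'\|\le\|e\|+C\delta^2$.
\end{proof}

A resolvent step of Br\o ndsted--Rockafellar type \cite{BR} splits an error $\epsilon$ in the pseudo-distance into errors in $u$ and $v$ whose product is of order $\epsilon$. Lemma~\ref{close} asks for errors $\delta^2$ and $\delta$, which explains the cube root. For normal cones we do better by using all dyadic step sizes together.

\begin{lemma}\label{pert}
Assume also $H(D)$ at $\bar p$. Let $u,\bar u\in R\mathbb B$, $v\in\cA_p(t)u$, $\bar v\in\cA(t)\bar u$, and let $\epsilon\in(0,1]$ satisfy $\epsilon\ge\varepsilon(p,\bar p)$.
\begin{enumerate}[{\rm(a)}]
\item Inequality \eqref{key} holds with $\delta=\epsilon^{1/3}$.
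\item If $B(\cdot,\cdot,\bar p)$ consists of normal cones and $V$ is quadratic, it holds with $\delta=\epsilon^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $s:=\delta/(1+\|v\|)$. By Minty's theorem there are $u_1$ and $v_1\in B(t,u,\bar p)u_1$ with $u_1+sv_1=u+sv$. With $X:=\|u_1-u\|$,
$$
X^2/s=\langle v-v_1,u_1-u\rangle\le\epsilon(1+2\|v\|+X/s).
$$
Hence $X^2\le2\delta^4+\delta^3X$. It follows that $X\le3\delta^2$ and $\|v_1-v\|\le3\delta(1+\|v\|)$. Applying $H(D)$ to $(u_1,v_1)$ with $y=u$, we find that $(u,v)$ is $C\delta$-close to $\cA(t)$. Now use Lemma~\ref{close}.

(b) Write $B(t,u,\bar p)=N_{\mathsf C}$, $K:=D(\cA(t))$, and $Q:=Q(t,u)$. By $H(V)$(i), the map $Q(t,\cdot)$ is bounded and Lipschitz on bounded sets. The values of $\cA(t)$ on $K$ are cones containing $0$. In $H(V)$(iii), take $v'=0$ and multiply $v$ by a factor tending to infinity. This gives, in the ball under consideration,
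\begin{equation}\label{prox}
\langle Q(t,y')v',y-y'\rangle\le c\|v'\|\,\|y-y'\|^2\qquad(y\in K,\ v'\in\cA(t)y').
\end{equation}

\smallskip\noindent\textbf{Step 1: The nominal reaction.}
The point $u_*:=\proj_{\mathsf C}u$ satisfies $\|u_*-u\|\le\epsilon$, because $\dis$ dominates the Hausdorff distance of the domains. Applied to $0\in N_{\mathsf C}(u_*)$, hypothesis $H(D)$ gives $y\in K$ with $\|y-u\|\le C\epsilon$. From \eqref{prox} at $(\bar u,\bar v)$ we obtain
\begin{equation}\label{half1}
\langle Q\bar v,u-\bar u\rangle\le C\|\bar v\|(\epsilon+\|u-\bar u\|^2).
\end{equation}

\smallskip\noindent\textbf{Step 2: A dyadic family of projections.}
Let $n:=v/(1+\|v\|)$. Testing the pseudo-distance with $0\in N_{\mathsf C}(\xi)$ gives $\langle n,\xi-u\rangle\le\epsilon$ for all $\xi\in\mathsf C$. Therefore
$$
\psi(s):=\max_{\xi\in\mathsf C}\Big\{\langle n,\xi-u_*\rangle-\frac{\|\xi-u_*\|^2}{2s}\Big\}\in[0,2\epsilon]\qquad(s>0).
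$$
Put $s_j:=2^j\epsilon$, and choose $J\ge0$ with $1/2<s_J\le1$. The maximum defining $\psi(s_j)$ is attained at $\xi_j:=\proj_{\mathsf C}(u_*+s_jn)$. Using $\xi_j$ as a competitor for $s_{j+1}$ gives
$$
\psi(s_{j+1})-\psi(s_j)\ge\frac{\|\xi_j-u_*\|^2}{4s_j}.
$$
Hence the numbers $r_j:=\|\xi_j-u_*\|+\epsilon$ satisfy
\begin{equation}\label{sum}
\|\xi_j-u\|\le r_j\le2s_j,\qquad\sum_{j=0}^J\frac{r_j^2}{s_j}\le20\epsilon .
\end{equation}

\smallskip\noindent\textbf{Step 3: The perturbed reaction.}
The vector $n-(\xi_j-u_*)/s_j$ belongs to $N_{\mathsf C}(\xi_j)$ and has norm at most $2$. Since $s_j\le1$, hypothesis $H(D)$ gives $y_j$ and $v_j\in\cA(t)y_j$ with $\|y_j-u\|\le Cr_j$ and $\|v_j-n\|\le Cr_j/s_j$. Thus $\|v_j\|\le C$ and $\|Q(t,y_j)v_j-Qn\|\le Cr_j/s_j$. By \eqref{prox}, for $y\in K$ in the ball,
$$
\langle Qn,y-y_j\rangle\le C\frac{r_j}{s_j}\|y-y_j\|+C\|y-y_j\|^2\le\frac C{s_j}\big(r_j^2+\|y-u\|^2\big).
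$$
Take $y=y_{j+1}$ for $j<J$ and $y=\bar u$ for $j=J$, and add. The left sides sum to $\langle Qn,\bar u-y_0\rangle$. Since $\|y_0-u\|\le C\epsilon$, \eqref{sum} yields
$$
\langle Qv,\bar u-u\rangle\le C(1+\|v\|)(\epsilon+\|u-\bar u\|^2).
$$
Adding \eqref{half1} proves \eqref{key} with $\delta^2=\epsilon$.
\end{proof}

We can now prove the main quantitative result.

\begin{theorem}\label{rate}
Let $\bar p\in P$, and assume one of the following:
\begin{enumerate}[{\rm(I)}]
\item $H(C)$ holds, and $H(V)$ and $H(D)$ hold at $\bar p$;
\item $H(V)$ and $H(D)$ hold at every parameter, with $c,\varrho,\kappa$ independent of the parameter.
\end{enumerate}
Put $\gamma=1/2$ if $B(\cdot,\cdot,\bar p)$ consists of normal cones and $V$ is quadratic at $\bar p$. Put $\gamma=1/3$ otherwise. Then, for every $p\in P$, the set $\cS(p)$ is nonempty and
\begin{equation}\label{main}
\cH(\cS(p),\cS(\bar p))\le C\big(\sigma(p,\bar p)+\varepsilon(p,\bar p)^\gamma\big).
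\end{equation}
If $\cJ$ is Lipschitz on $C(I,R_0\mathbb B)\times P$, then
\begin{equation}\label{mainm}
|m(p)-m(\bar p)|\le C\big(d(p,\bar p)+\sigma(p,\bar p)+\varepsilon(p,\bar p)^\gamma\big).
\end{equation}
In case {\rm(II)}, $C$ does not depend on $\bar p$.
\end{theorem}

\begin{proof}
Estimate \eqref{mainm} follows from \eqref{main}. Nonemptiness is given by Proposition~\ref{track} in case (I) and is proved in Steps 2 and 3 in case (II). Solutions are bounded by $R_0$, so for \eqref{main} we may assume $\varepsilon(p,\bar p)\le1$.

Fix $\epsilon\in(0,1]$ with $\epsilon\ge\varepsilon(p,\bar p)$, and put $\delta=\epsilon^\gamma$, $\sigma=\sigma(p,\bar p)$. If $u=U_p(u,g)$ and $\bar u=U_{\bar p}(\bar u,\bar g)$, Lemmas~\ref{pert} and~\ref{gron} give
\begin{equation}\label{two}
\|u(t)-\bar u(t)\|\le C\Big(\delta+\sigma+\int_0^t\|g-\bar g\|\Big).
\end{equation}
Let $(q,q')$ be $(p,\bar p)$ or $(\bar p,p)$. Let $\hat z\in\cS(q)$ have input $\hat h$, and let $\alpha>0$. It suffices to find $z\in\cS(q')$ with
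\begin{equation}\label{goal}
\|z-\hat z\|_\infty\le C(\alpha+\sigma+\delta).
\end{equation}

\smallskip\noindent\textbf{Step 1: Case (I).}
Take $z$ and $h$ from Proposition~\ref{track}. Integrating \eqref{tr} gives
$$
\int_0^t\|h-\hat h\|\le C\Big(\alpha+\sigma+\int_0^tk\|u-\hat u\|\Big).
$$
With \eqref{two} and Gr\"onwall's lemma, this bounds both $\|u-\hat u\|_\infty$ and $\|h-\hat h\|_1$ by $C(\alpha+\sigma+\delta)$. Now \eqref{xest} gives \eqref{goal}.

\smallskip\noindent\textbf{Step 2: Solving the second inclusion without compactness.}
Assume (II). In this step $p$ is any parameter and $\|g\|\le\beta$. We use a delay of Tonelli type, measured by $\rho$:
$$
\tau_n(t):=\rho^{-1}\big(\max\{\rho(t)-1/n,\rho(0)\}\big).
$$
The map $y\mapsto U_p(y,g)\circ\tau_n$ sends $\cK_p$ into itself. If two arguments agree on $\{\rho\le\rho(0)+j/n\}$, their images agree on $\{\rho\le\rho(0)+(j+1)/n\}$. So some iterate of the map is constant, and its value $y_n$ is a fixed point.

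Put $u_n:=U_p(y_n,g)$. Then $y_n=u_n\circ\tau_n$, and hence $\|u_n-y_n\|_\infty\le1/n$. By $H(D)$, the pair $(u_n,g-\dot u_n)$ is $Cn^{-1/2}$-close to $\cA_p(t)$ for a.e. $t$. Lemmas~\ref{close} and~\ref{gron}, used at $p$, give $\|u_n-u_l\|_\infty\le Cn^{-1/2}$ for $l\ge n$. By Lemma~\ref{frozen}(c), the limit $u=:\mathcal U_pg$ satisfies $u=U_p(u,g)$. Lemma~\ref{gron} with $\delta=0$ shows that this equation has no other solution and that
$$
\|(\mathcal U_pg)(t)-(\mathcal U_pg')(t)\|\le C\int_0^t\|g-g'\|.
$$

\smallskip\noindent\textbf{Step 3: Case (II).}
Apply Lemma~\ref{fil} with $\cK$ a point, $\Psi=\Phi(\cdot,\cdot,q')$, and $\Gamma(f,g)=(X_{q'}f,\mathcal U_{q'}g)$. Started from the input $0$, it gives a solution for any parameter $q'$.

Now start from the input $\hat h$ of $\hat z$. By \eqref{xest} and \eqref{two}, $\|\Gamma(\hat h)-\hat z\|_\infty\le C(\sigma+\delta)$. So the function $a$ in the lemma satisfies $\|a\|_1\le C(\alpha+\sigma+\delta)$. We obtain $z=\Gamma(h)\in\cS(q')$ with $\|h-\hat h\|_1\le C\|a\|_1$. Since $\|z-\Gamma(\hat h)\|_\infty\le C\|h-\hat h\|_1$, estimate \eqref{goal} follows.
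\end{proof}

\begin{remark}\label{linear}
Condition \eqref{cross} gives \eqref{key} directly, with $V=\frac12\|e\|^2$ and $\delta=0$. Under the hypotheses of \cite{DMZ}, Step 1 therefore yields $\cH(\cS(p),\cS(q))\le C\sigma(p,q)$ on bounded parameter sets, with no use of $H(D)$.
\end{remark}

\section{Optimal Control, Joint Design, and Robustness}\label{s5}

Let $Y$ be a separable Hilbert space, $\mathcal B\in\mathcal L(Y,E)$, and let $\mathcal W_{ad}\subset L^2(I,Y)$ be nonempty, bounded, closed, and convex. With the weak topology, $\mathcal W_{ad}$ is compact and metrizable. A control $w\in\mathcal W_{ad}$ adds $\mathcal Bw$ to the equation for $x$. That is, it replaces $x_p^\circ$ by $x_p^\circ+L_pw$, where
$$
(L_pw)(t):=\int_0^tT_p(t-s)\mathcal Bw(s)\,ds .
$$
Let $m(w,p)$ be the resulting value. In this section $P$ is compact.

\begin{problem}\label{p3}
Given $\alpha\in[0,1]$ and a nonempty closed set $\mathcal P\subset P$, minimize over $\mathcal W_{ad}$ the Hurwicz functional
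$$
\mathcal F_{\alpha,\mathcal P}(w):=\alpha\inf_{p\in\mathcal P}m(w,p)+(1-\alpha)\sup_{p\in\mathcal P}m(w,p)+\tfrac12\|w\|_{L^2}^2 .
$$
\end{problem}

A singleton $\mathcal P$ gives fixed-parameter control, $\alpha=1$ gives joint design, and $\alpha=0$ gives min--max control.

\begin{theorem}\label{ctrl}
Assume $H(C)$. At every $p$, assume $H(U)$, $H(\cJ)$, and compactness of $T_p(t)\mathcal B$ for $t>0$. Then $m$ is continuous on $\mathcal W_{ad}\times P$, the inner extrema in Problem~\ref{p3} are attained, and the problem has a solution.
\end{theorem}

\begin{proof}
The bounded kernel $T_p(t)\mathcal B=T_p(t-s)T_p(s)\mathcal B$ is norm continuous on $(0,b]$, because $T_p(s)\mathcal B$ is compact. It is thus a limit in $L^2(I,\mathcal L(Y,E))$ of step functions with values of finite rank. Convolution with such a step function is compact from $L^2(I,Y)$ to $C(I,E)$ by the Arzel\`a--Ascoli theorem. Hence $L_p$ is compact. Also,
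$$
\|L_p-L_q\|^2\le2M\|\mathcal B\|^2\int_0^b\|T_p-T_q\|.
$$
So $(w,p)\mapsto x_p^\circ+L_pw$ is bounded and continuous, and Theorem~\ref{cont} applies on the parameter space $\mathcal W_{ad}\times P$. This space is compact, so $m$ is uniformly continuous. Both inner extrema are therefore attained and continuous in $w$. Thus $\mathcal F_{\alpha,\mathcal P}$ is lower semicontinuous on the compact set $\mathcal W_{ad}$.
\end{proof}

This contains \cite[Theorems 5.1--5.4]{DMZ}. It also shows that the additional semicontinuity assumption in \cite[Theorem 5.4]{DMZ} is automatically satisfied.

\begin{theorem}\label{ctrlrate}
Assume {\rm(II)} of Theorem~\ref{rate}. Let $\cJ$ be Lipschitz on bounded sets, and suppose that $\sigma((w,p),(w,q))\le Cd(p,q)^{1/3}$ uniformly in $w$. Then
$$
\sup_{w\in\mathcal W_{ad}}|\mathcal F_{\alpha,\mathcal P}(w)-\mathcal F_{\alpha,\mathcal P'}(w)|\le C\cH(\mathcal P,\mathcal P')^{1/3}.
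$$
In particular, a control that is optimal for a $\tau$-net of $\mathcal P$ is $C\tau^{1/3}$-optimal for $\mathcal P$.
\end{theorem}

\begin{proof}
The bounds in the hypotheses are uniform in $w$, so \eqref{mainm} gives $|m(w,p)-m(w,q)|\le Cd(p,q)^{1/3}$. Take infima and suprema over $\mathcal P$ and $\mathcal P'$.
\end{proof}

\section{Sharpness and Illustrative Examples}\label{s6}

In Theorem~\ref{sharp} and Examples~\ref{exhalf} and~\ref{exnone}, we take $E=\{0\}$, $I=P=[0,1]$, and $\cJ=\|u(1)\|$.

\begin{theorem}\label{sharp}
Let $\lambda\in(0,1)$, and let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(s)=o(s^{1/3})$ as $s\downarrow0$. There is a problem with $H=\mathbb R^2$, $\Phi=\{0\}$, and $u_0=0$ such that:
\begin{enumerate}[{\rm(a)}]
\item every $B(t,y,p)$ is a convex subdifferential, and every $\cA_p(t)$ is monotone;
\item $H(B)$ holds with this $\lambda$, and both {\rm(I)} and {\rm(II)} of Theorem~\ref{rate} hold;
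\item $\limsup_{p\downarrow0}|m(p)-m(0)|/\omega(p)=\infty$.
\end{enumerate}
\end{theorem}

The diagonal will be a fast rotation of a disc of radius $r$, forced at resonance with amplitude up to $r$. The frozen operators will be strongly monotone with modulus of order $1/r$, so that this force has size only $r^3$ in the pseudo-distance.

\begin{proof}
\textbf{Step 1: Construction.}
Identify $\mathbb R^2$ with $\mathbb C$, and put $a:=\lambda/8$. Choose a decreasing sequence $0<r_k\le4^{-k}$, $k\ge1$, with $k\,\omega(r_k^3)\le4^{-k}r_k$. Let $r(t)=r_k$ on $[2\cdot4^{-k},4^{1-k}]$, interpolate linearly between these intervals, and set $r(0)=0$. Then $r$ is nondecreasing and $1$-Lipschitz. For $t>0$ define
$$
\phi_p(t):=\min\{r(t),p/r(t)^2\},\qquad\Theta(t):=\int_t^1\frac{a\,ds}{r(s)},\qquad\psi_p(t):=\phi_p(t)e^{i\Theta(t)} .
$$
Let $\pi$ be the projection onto $2\mathbb B$. Let $\Psi(\xi):=\frac12(|\xi|-1)_+^2$ on $2\mathbb B$ and $\Psi:=+\infty$ elsewhere. Set $B(0,y,p):=N_{\{0\}}$ and, for $t>0$,
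$$
B(t,y,p)u:=a(\partial\Psi+\Id)\Big(\frac u{r(t)}\Big)+\zeta(t,y,p),\qquad
\zeta(t,y,p):=a(i-1)\pi\Big(\frac y{r(t)}\Big)-\psi_p(t).
$$
These operators are convex subdifferentials, their domains lie in $2\mathbb B$, and their minimal sections are bounded by $2$. With $\mathcal G:=\partial\Psi+i\,\Id$, the diagonal is
$$
\cA_p(t)u=a\,\mathcal G(u/r(t))-\psi_p(t).
$$
It is monotone. This gives (a), $H(C)$, and $H(V)$ with $V=\frac12|e|^2$.

\smallskip\noindent\textbf{Step 2: The pseudo-distance.}
Let $0<t\le t'$, and write $r,\zeta$ and $r',\zeta'$ for the values at $(t,y,p)$ and $(t',y',p')$. Let $(r\xi,v)$ and $(r'\xi',v')$ lie in the two graphs. Since $\partial\Psi+\Id$ is strongly monotone with modulus $1$ and $|\xi'|\le2$,
$$
\langle v-v',r'\xi'-r\xi\rangle\le r\big(|\zeta-\zeta'||\xi-\xi'|-a|\xi-\xi'|^2\big)+2(r'-r)|v-v'|.
$$
So the pseudo-distance is at most $r|\zeta-\zeta'|^2/(4a)+2(t'-t)$.

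Split $\zeta-\zeta'$ into four differences, by changing $y$ and then $r$ in its first term, and $p$ and then $t$ in its second. We have $|\dot\phi_p|\le2$, hence $|\dot\psi_p|\le3$, and
\begin{align*}
|\pi(y/r)-\pi(y'/r)|&\le\min\{4,|y-y'|/r\},&
|\pi(y'/r)-\pi(y'/r')|&\le\min\{4,2(t'-t)/r\},\\
|\psi_p(t)-\psi_{p'}(t)|&\le\min\{r,|p-p'|/r^2\},&
|\psi_{p'}(t)-\psi_{p'}(t')|&\le\min\{2,3(t'-t)\}.
\end{align*}
Bounding the square of each minimum by the product of its entries, we get
$$
\tfrac r4|\zeta-\zeta'|^2\le8a^2|y-y'|+(16a^2+6)(t'-t)+|p-p'|.
$$
For $t=0$ the pseudo-distance is at most $2r'\le2t'$. Hence $H(B)$ holds with state constant $8a=\lambda$.

\smallskip\noindent\textbf{Step 3: The error bound.}
The elements of $\mathcal G\xi$ are the vectors $\xi^*=(\mu+i)\xi$, where $\mu=0$ if $|\xi|\le1$, $\mu=1-1/|\xi|$ if $1<|\xi|<2$, and $\mu\ge1/2$ is arbitrary if $|\xi|=2$. Thus $|\xi^*|\le1$ for $\mu=0$, while
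$$
|\xi^*|=\frac{\sqrt{1+\mu^2}}{1-\mu}\quad(0<\mu\le\tfrac12),\qquad|\xi^*|=2\sqrt{1+\mu^2}\quad(\mu\ge\tfrac12).
$$
Both expressions have derivative at least $1/2$. So $\mu$ is a $2$-Lipschitz function of $|\xi^*|\in[0,\infty)$, and $\mathcal G^{-1}\xi^*=\xi^*/(\mu+i)$ is defined everywhere. The identity
$$
(\mu_1+i)(\xi_1-\xi_2)=\xi_1^*-\xi_2^*-(\mu_1-\mu_2)\xi_2
$$
shows that $\mathcal G^{-1}$ is $5$-Lipschitz.

Let $t>0$, $v\in B(t,y,p)u$, and $\xi^*:=(v+\psi_p(t))/a$. Then
$$
\xi^*-(1-i)\big(u/r-\pi(y/r)\big)\in\mathcal G(u/r),\qquad|u/r-\pi(y/r)|\le|u-y|/r.
$$
The point $u':=r\mathcal G^{-1}\xi^*$ therefore satisfies $v\in\cA_p(t)u'$ and $|u'-u|\le5\sqrt2|u-y|$. For $t=0$, take $u'=u$. This proves $H(D)$ uniformly in $p$ and completes (b).

\smallskip\noindent\textbf{Step 4: The value function.}
The function $u(t):=e^{i\Theta(t)}\int_0^t\phi_p$, with $u(0)=0$, satisfies $|u|\le r$ and $\dot u=-iau/r+\psi_p$. It is therefore Lipschitz. Since $\partial\Psi=\{0\}$ on $\mathbb B$, it solves \eqref{sys}, and it is the only solution by monotonicity. Thus
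$$
m(p)=\int_0^1\min\Big\{r(t),\frac p{r(t)^2}\Big\}\,dt .
$$
In particular $m(0)=0$ and $m(r_k^3)\ge2\cdot4^{-k}r_k\ge2k\,\omega(r_k^3)$, which proves (c).
\end{proof}

\begin{example}[The exponent $1/2$]\label{exhalf}
The square-root loss for moving convex sets is classical; here is an explicit instance. Let $B(t,y,p)$ be the normal cone to
$$
\mathsf C_p:=\{(s_1,s_2)\in\mathbb R^2\mid s_1\ge0,\ s_2\ge(p-\sqrt p\,s_1)_+\},
$$
so that $\cH(\mathsf C_p,\mathsf C_q)\le|p-q|$. With $g=(0,-1)$ and $u_0(p)=(0,p)$, the solution is $u(t)=(0,p)+t(\sqrt p,-p)/(1+p)$. Hence $m(0)=0$ and $m(p)\ge\sqrt p/2$, while $\sigma(p,0)=p$.
\end{example}

\begin{example}[Failure of $H(D)$ or of $H(U)$]\label{exnone}
Let $H=\mathbb R$, $\Phi=\{0\}$, and $u_0=0$. Let $\omega:\mathbb R\to[-\frac18,\frac18]$ be continuous, odd, and nondecreasing. Monotonicity gives $\dis(\omega(\cdot+s),\omega(\cdot+s'))\le|s-s'|/4$.

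For $B(t,y,p)u=\omega(u-y+p)$, the diagonal is the constant $\omega(p)$. So $H(B)$, $H(C)$, and $H(V)$ hold uniformly, and $m(p)=\omega(p)$ may tend to zero arbitrarily slowly. Thus $H(D)$ cannot be dropped from Theorem~\ref{rate}.

For $B(t,y)u=\omega(u-2y)$, with $\omega(s)=\frac18\sqrt s$ on $[0,1]$, the inclusion becomes $\dot u=\omega(u)$. It has several solutions starting from $0$. Thus $H(U)$ does not follow from $H(B)$ and $H(C)$.
\end{example}

\begin{example}[Operators translated by the state]\label{extrans}
Let $B(t,y,\bar p)u=B_*(u-a(t)-S(y))$, where $B_*$ is maximal monotone, $a\in W^{1,1}(I,H)$, and $S$ is $\lambda$-Lipschitz with $\lambda<1$. Given $u$ and $y$, the equation $u'=u+S(u')-S(y)$ has a solution with $\|u'-u\|\le\frac\lambda{1-\lambda}\|u-y\|$. Hence $H(D)$ always holds, with $v'=v$. Put $\xi:=u-a(t)-S(u)$. Hypothesis $H(V)$ holds in each of the following cases.

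\smallskip\noindent\textit{Symmetric feedback.}
Let $S$ have a Lipschitz derivative with self-adjoint values, and let $B_*$ be arbitrary. Take $Q:=\Id-S'(u)$. Then $\xi-\xi'=Q(u-u')+O(\|u-u'\|^2)$, and $H(V)$(iii) follows from monotonicity of $B_*$.

\smallskip\noindent\textit{A ball with arbitrary linear feedback.}
Let $B_*=N_{\mathbb B}$ and let $S$ be linear. The vector $\nu:=(\Id-S^*)\xi$ is normal to the convex set $K(t):=\{u\mid\|\xi\|\le1\}$ when $\|\xi\|=1$, and $\langle\nu,\xi\rangle\ge(1-\lambda)\|\xi\|^2$. The operator
$$
Q_0:=\Id-\frac{\xi\otimes\xi}{\|\xi\|^2}+\frac{\nu\otimes\nu}{\langle\nu,\xi\rangle}
$$
is uniformly positive definite and maps $\xi$ to $\nu$. Take $Q:=\chi Q_0+(1-\chi)\Id$, with $\chi:=\min\{1,(2\|\xi\|-1)_+\}$. Then $Q$ is Lipschitz in $\xi$, and $Qv\in N_{K(t)}(u)$ for $v\in\cA(t)u$. So $H(V)$(iii) follows from monotonicity of $N_{K(t)}$.

\smallskip\noindent\textit{Nonsmooth implicit obstacles.}
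Let $B_*=N_{\mathbb R^n_+}$, and let $S$ also be $\lambda$-Lipschitz for the maximum norm. In the spirit of \cite{DI}, let $V$ be the squared gauge of $\{e\mid\sum_j(|e_j|-\lambda)_+^3\le(1-\lambda)^3\}$. It is $C^2$ off the origin and homogeneous of degree two, so $\nabla V$ is Lipschitz. Put $e=u-u'$. If $\partial_jV(e)\ne0$, then $|e_j|>\lambda\max_l|e_l|$, and $\partial_jV(e)$, $e_j$, and $\xi_j-\xi_j'$ have the same sign. Hence $\langle\nabla V(e),v-v'\rangle\ge0$.
\end{example}

\begin{remark}
The two benchmarks in \cite[Section 6]{DMZ} fall under the first two cases of Example~\ref{extrans}, so Theorem~\ref{rate} applies to them with $\gamma=1/2$. By Proposition~\ref{rigid}, their parameterized versions do not satisfy \eqref{cross}. In the scalar benchmark, the domain $[0.5\sin(3t)/(0.6-\eta),\infty)$ of the diagonal varies with the parameter $\eta$. In the ball benchmark, $S$ is $0.3$ times a cyclic permutation, so $\xi$ and $\nu$ are not always parallel, and \eqref{cross} fails even for a fixed parameter.
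\end{remark}

\section{Conclusion and Outlook}\label{s7}

Under compactness of the domains, uniqueness under Lipschitz feedback characterizes the nominal operators for which all admissible value functions are continuous. Under $H(V)$ and $H(D)$, the optimal H\"older exponent with respect to the operator is $1/3$. It is $1/2$ for sweeping processes with a quadratic Lyapunov function. We leave two questions open.

\begin{enumerate}[{\rm(i)}]
\item \textbf{Nonquadratic Lyapunov functions.} The summation in Lemma~\ref{pert}(b) uses linearity of $\nabla V$ in $e$. For sweeping processes with a general $V$, we know only that the optimal exponent lies between $1/3$ and $1/2$.
\item \textbf{Discretization.} We have not determined the optimal rate of the semi-implicit scheme of \cite{DMZ} under $H(V)$ and $H(D)$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AZ} S.~Adly and T.~Zakaryan, \emph{Sensitivity properties of parametric nonconvex evolution inclusions with application to optimal control problems}, Set-Valued Var. Anal. 27 (2019), 549--568.

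\bibitem{BHV} P.~Baras, J.-C.~Hassan, and L.~V\'eron, \emph{Compacit\'e de l'op\'erateur d\'efinissant la solution d'une \'equation d'\'evolution non homog\`ene}, C. R. Acad. Sci. Paris S\'er. A 284 (1977), 799--802.

\bibitem{BC} A.~Bressan and G.~Colombo, \emph{Extensions and selections of maps with decomposable values}, Studia Math. 90 (1988), 69--86.

\bibitem{BKS} M.~Brokate, P.~Krej\v c\'\i, and H.~Schnabel, \emph{On uniqueness in evolution quasivariational inequalities}, J. Convex Anal. 11 (2004), 111--130.

\bibitem{BR} A.~Br\o ndsted and R.~T.~Rockafellar, \emph{On the subdifferentiability of convex functions}, Proc. Amer. Math. Soc. 16 (1965), 605--611.

\bibitem{CFRS} R.~M.~Colombo, A.~Fryszkowski, T.~Rze\.zuchowski, and V.~Staicu, \emph{Continuous selections of solution sets of Lipschitzean differential inclusions}, Funkcial. Ekvac. 34 (1991), 321--330.

\bibitem{DMZ} J.~Du, B.~Mordukhovich, and S.~Zeng, \emph{Sensitivity analysis and robust optimal control for coupled evolution inclusions with state-dependent maximal monotone operators}, arXiv:2607.02339 (2026).

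\bibitem{DI} P.~Dupuis and H.~Ishii, \emph{SDEs with oblique reflection on nonsmooth domains}, Ann. Probab. 21 (1993), 554--580.

\bibitem{Fil} A.~F.~Filippov, \emph{Classical solutions of differential equations with multi-valued right-hand side}, SIAM J. Control 5 (1967), 609--621.

\bibitem{GRR} A.~M.~Gassous, A.~R\u a\c scanu, and E.~Rotenstein, \emph{Stochastic variational inequalities with oblique subgradients}, Stochastic Process. Appl. 122 (2012), 2668--2700.

\bibitem{JNV} A.~Jourani, D.~Narv\'aez, and E.~Vilches, \emph{A Filippov theorem for Volterra sweeping processes with one-sided Lipschitz perturbation}, arXiv:2609.14456 (2026).

\bibitem{KMR} P.~Krej\v c\'\i, G.~A.~Monteiro, and V.~Recupero, \emph{Explicit and implicit non-convex sweeping processes in the space of absolutely continuous functions}, arXiv:2005.10942 (2020).

\bibitem{KM97} M.~Kunze and M.~D.~P.~Monteiro Marques, \emph{BV solutions to evolution problems with time-dependent domains}, Set-Valued Anal. 5 (1997), 57--72.

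\bibitem{KM98} M.~Kunze and M.~D.~P.~Monteiro Marques, \emph{On parabolic quasi-variational inequalities and state-dependent sweeping processes}, Topol. Methods Nonlinear Anal. 12 (1998), 179--191.

\bibitem{Le} B.~K.~Le, \emph{Well-posedness and nonsmooth Lyapunov pairs for state-dependent maximal monotone differential inclusions}, Optimization 69 (2020), 1187--1217.

\bibitem{LS} P.-L.~Lions and A.-S.~Sznitman, \emph{Stochastic differential equations with reflecting boundary conditions}, Comm. Pure Appl. Math. 37 (1984), 511--537.

\bibitem{Mor} J.~J.~Moreau, \emph{Evolution problem associated with a moving convex set in a Hilbert space}, J. Differential Equations 26 (1977), 347--374.

\bibitem{PRR} N.~S.~Papageorgiou, V.~D.~R\u adulescu, and D.~D.~Repov\v s, \emph{Sensitivity analysis for optimal control problems governed by nonlinear evolution inclusions}, Adv. Nonlinear Anal. 6 (2017), 199--235.

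\bibitem{Tol} A.~A.~Tolstonogov, \emph{Evolution inclusions with state-dependent maximal monotone operators}, Trudy Inst. Mat. Mekh. UrO RAN 30 (2024), no.~3, 241--254.

\bibitem{Vla} A.~A.~Vladimirov, \emph{Nonstationary dissipative evolution equations in a Hilbert space}, Nonlinear Anal. 17 (1991), 499--518.

\bibitem{ZCP} S.~Zeng, J.~Chen, and V.~T.~Phat, \emph{A coupled nonsmooth dynamical system: global well-posedness, stability and sensitivity analysis}, arXiv:2607.20133 (2026).

\end{thebibliography}

\end{document}
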